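\documentclass[11pt,a4paper,reqno]{amsart}

\usepackage[top=3cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{alg}[thm]{Algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\n}[1]{\lVert#1\rVert}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Jac}{\operatorname{Jac}}
\newcommand{\parthead}[2]{\bigskip
\begin{center}{\Large\bf Part #1}\\[0.2cm]{\large #2}\end{center}
\addcontentsline{toc}{part}{Part #1: #2}}

\begin{document}

\title[Testing Complete Intersections: A Short Proof]{A Short Proof of the Testing Theorem for Algebraic Complete Intersections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tamai recently showed how to test, from i.i.d.\ samples, whether a distribution lies close to a real algebraic complete intersection of given dimension whose degree and condition number are bounded. We give a short, self-contained proof of this theorem. Our test computes the mean squared residual of each system in an explicit finite list, which does not depend on the data, and compares the least value with two thresholds. The geometric estimate comes from minimizing one continuous function on a disk, and the list comes from rounding values at interpolation nodes. The proof covers every tolerance $\varepsilon>0$, and it lowers the dependence of the sample size on $\varepsilon$ from $\varepsilon^{-2}\log(1/\varepsilon)$ to $\varepsilon^{-1}\log(1/\varepsilon)$.
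\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction and Motivation}

Many methods for analyzing high-dimensional data presuppose that the data lie near a manifold of much smaller dimension. This assumption, the \emph{manifold hypothesis}, becomes a statistical question once a class of manifolds with controlled geometry has been chosen.

Fefferman, Mitter and Narayanan \cite{FMN} gave a test for manifolds with bounds on volume and reach. Lerario, Roos Hoefgeest, Scolamiero and Tamai \cite{LRST} treated possibly singular real algebraic varieties of bounded degree, and reduced their test to a semialgebraic decision problem. Tamai \cite{Tam} then considered the class $\mathcal H_n(l,d,k)$ of $l$-dimensional complete intersections with degree at most $d$ and condition number at most $k$. For this class he obtained an explicit algorithm whose sample size is polynomial in the ambient dimension $n$.

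Here we give a much shorter proof of Tamai's theorem, with a simpler algorithm. No result of \cite{Tam} is assumed.

\subsection{The Main Result: A Test for Complete Intersections}
Let $D_R^n\subseteq\R^n$ be the closed disk of radius $R$ about the origin. For $0<\tau<R$, let $\mathcal M_\tau(D_R^n)$ be the set of Borel probability measures supported in $D^n_{R-\tau}$. The class $\mathcal H_n(l,d,k)$ is recalled in Definition~\ref{def:class}. Throughout, $c:=n-l$ and $N:=\binom{n+d}{d}$.

\begin{thm}\label{thm:main}
Let $1\le l<n$, $d\ge1$, $k\ge1$, $\varepsilon>0$ and $\alpha\in(0,1)$, and put $C:=72kR/\min\{1,\tau\}$. Let $X$ have law $\mu\in\mathcal M_\tau(D_R^n)$, and consider the statements:
\begin{enumerate}[label=\textup{(\Alph*)}]
\item some $Z\in\mathcal H_n(l,d,4k)$ satisfies $\E[\dist(X,Z)^2]\le C\varepsilon$;
\item no $Z\in\mathcal H_n(l,d,k)$ satisfies $\E[\dist(X,Z)^2]\le\varepsilon/C$.
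\end{enumerate}
There is an effective algorithm, independent of $\mu$, which reads
\begin{equation}\label{eq:samples}
m\ge\frac{4C}{\varepsilon}\left[\log\frac2\alpha+cN\log\Big(1+4\sqrt{C/\varepsilon}\Big)\right]
\end{equation}
i.i.d.\ samples from $X$ and answers \textup{(A)}, \textup{(B)}, or \textup{``(A) and (B)''}. When it asserts \textup{(A)}, it also returns equations for a manifold $Z$. With probability at least $1-\alpha$, the answer is a true statement and the returned manifold, if any, is as in \textup{(A)}.
\end{thm}

This is \cite[Theorem~1.1.1]{Tam}, with its universal constant $C'$ equal to $4$. Under the convention of \cite[Section~3]{Tam} that $R$ and $\tau$ are fixed, $C$ depends only on $k$. The proof in \cite[Theorem~6.1.2]{Tam} is carried out for $\varepsilon\le4R^2$; we do not need this restriction.

For fixed $d$ we have $cN=\mathcal O(n^{d+1})$. Thus \eqref{eq:samples} gives the sample bound of \cite[Corollary~6.1.1]{Tam}, with $\varepsilon^{-1}$ in place of $\varepsilon^{-2}$. The arithmetic complexity is bounded in Section~\ref{sec:cost}.

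The paper has two parts. Part~I deduces Theorem~\ref{thm:main} from the existence of a suitable finite list of polynomial systems, and Part~II constructs the list.

\subsection{Part I: The Geometric and Statistical Estimates}
We keep two ideas from \cite{Tam}. The first is to use the residual $\n{P(x)}$ as a substitute for the distance from $x$ to the zero set of $P$. The second is the formula for the distance to the discriminant in \cite[Proposition~4.1.1]{Tam}, credited there to Lerario. We reprove it with the same trigonometric perturbation. Related formulas appear in \cite[Proposition~14]{LS} and \cite[Section~6]{CET}.

In \cite[Section~4]{Tam}, the distance is bounded by the residual using a quantitative Newton iteration together with a normalized Newton flow. We replace both by one observation: if $\n{P(x)}$ is small, then for a suitable $\theta>0$ any minimizer of
\[
y\mapsto\n{P(y)}+\theta\n{y-x}
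\]
is a zero of $P$. This device is standard in the theory of error bounds, where it appears through Ekeland's principle \cite{Eke}; see \cite[Lemma~7.1]{Iof}. On a disk it needs only compactness.

The statistical step is the usual covering argument, also used in \cite{LRST,Tam}. We apply it to the \emph{square root} of the mean squared residual, using a tail bound that goes back to Okamoto \cite{Oka} for binomial variables. The square root is a seminorm, so all errors add by the triangle inequality, and an accuracy of order $\sqrt\varepsilon$ suffices.

\subsection{Part II: The Finite List and Its Cost}
Searching a finite net of hypotheses is proposed in \cite[Section~1.5.2]{LRST} and carried out in \cite{Tam}. Estimating norms and condition numbers on a grid is also standard; see \cite[Section~4.1]{CET}. Three choices make our construction short.

First, we record a system by its values at interpolation nodes inside the disk, using the classical Lagrange basis of a simplex \cite{Nic}. A system of norm one then automatically has coordinates bounded by one, and the product rule bounds its derivatives. This replaces the Markov, Chebyshev and Bernstein estimates of \cite[Appendices~A and~B]{Tam}.

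Second, every candidate has the form $G-G(y)$, so it has a zero by construction. No criterion for the existence of zeros is needed, and the associated cases disappear from the decision procedure.

Third, the mesh is proportional to $\sqrt\varepsilon$ for small $\varepsilon$. This lets us omit the spectral localization of \cite[Section~8]{Tam}, as explained in Section~\ref{sec:cost}. As in \cite{Tam}, the running time is exponential in $cN$.

\section{Preliminaries}

Vectors carry the Euclidean norm, and linear and multilinear maps carry the operator norm. For $F\in C^r(\R^n,\R^c)$ we write
\[
\n F_{C^r}:=\max_{x\in D_R^n}\Big(\sum_{j=0}^r\n{D^jF(x)}^2\Big)^{1/2},
\qquad Z(F):=\{x\in D_R^n\mid F(x)=0\}.
\]
A \emph{system} is an element of $\R[x_1,\dots,x_n]^c_{\le d}$. This space has dimension $cN$, and $\n\cdot_{C^2}$ is a norm on it. Given $X$ with law $\mu$ and samples $x^{(1)},\dots,x^{(m)}\in D_R^n$, put
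\[
\n P_\mu:=\big(\E\n{P(X)}^2\big)^{1/2},\qquad
\n P_m:=\Big(\frac1m\sum_{i=1}^m\n{P(x^{(i)})}^2\Big)^{1/2}.
\]
Both are seminorms bounded by $\n P_{C^2}$.

An algorithm is \emph{effective} if it uses finitely many arithmetic operations and comparisons on the samples and the parameters. This is the Blum--Shub--Smale model. The model of \cite[Section~7]{Tam} also allows exact spectral decompositions and tensor norms, which we do not use.

\parthead{I}{Geometry and Statistics}

\section{Hypothesis Class and Condition Number}

The definitions in this section are those of \cite[Section~3.1]{Tam}. The \emph{discriminant} $\Delta$ consists of the maps in $C^2(\R^n,\R^c)$ having a zero in $D_R^n$ at which the Jacobian has rank less than $c$. The \emph{condition number} of $F\notin\Delta$ is
\[
K(F):=\frac{\n F_{C^2}}{\dist(F,\Delta)},\qquad\text{where}\qquad
\dist(F,\Delta):=\inf_{G\in\Delta}\n{F-G}_{C^1}.
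\]
It is unchanged when $F$ is rescaled. Since $0\in\Delta$, it is at least $1$, so assuming $k\ge1$ loses nothing.

\begin{defn}\label{def:class}
Let $\mathcal P_n^*(c,d,k)$ be the set of systems $P$ with $\n P_{C^2}=1$ and $K(P)\le k$ that vanish at some interior point of $D_R^n$. The hypothesis class is
\[
\mathcal H_n(l,d,k):=\{Z(P)\mid P\in\mathcal P_n^*(c,d,k)\}.
\]
\end{defn}

\section{Geometric Properties of Regular Systems}

\subsection{The Distance to the Discriminant}
For $F\in C^2(\R^n,\R^c)$, $x\in D_R^n$ and $u\in\R^c$, define
\begin{equation}\label{eq:delta}
g_F(x,u):=\big(\n{F(x)}^2+\n{\Jac F(x)^\top u}^2\big)^{1/2},\qquad
\delta(F):=\min_{x\in D_R^n,\ \n u=1}g_F(x,u).
\end{equation}

\begin{prop}\label{prop:delta}
The functional $\delta$ is $1$-Lipschitz for $\n\cdot_{C^1}$, and $\delta(F)=\dist(F,\Delta)$.
\end{prop}

\begin{proof}
\textbf{I)} For $\n u=1$, the map $F\mapsto g_F(x,u)$ is a seminorm bounded by $\n F_{C^1}$. Hence $\delta$ is $1$-Lipschitz. It vanishes exactly on $\Delta$, so $\delta(F)\le\dist(F,\Delta)$.

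\smallskip\noindent
\textbf{II)} Let $(x,u)$ attain the minimum in \eqref{eq:delta}, and write $\Jac F(x)^\top u=\sigma v$ with $\n v=1$. Set
\[
H(y):=(\cos\phi)\,F(x)+(\sin\phi)\,\sigma u,\qquad \phi:=\langle v,y-x\rangle,
\]
so that $\Jac H(y)=\big(-(\sin\phi)F(x)+(\cos\phi)\sigma u\big)v^\top$. Then $H(x)=F(x)$ and $\Jac H(x)^\top u=\sigma v$, so $F-H\in\Delta$. Moreover,
\[
\n{H(y)}^2+\n{\Jac H(y)}^2=\n{F(x)}^2+\sigma^2=\delta(F)^2
\]
for all $y$. Hence $\dist(F,\Delta)\le\n H_{C^1}=\delta(F)$.
\end{proof}

\subsection{A \L ojasiewicz-Type Inequality by Minimization}
Put $L:=8kR/\min\{1,\tau\}$, so that $C=9L$.

\begin{thm}\label{thm:loj}
Let $F\in C^2(\R^n,\R^c)$ satisfy $\delta(F)\ge1/(2k)$ and $Z(F)\neq\emptyset$. Then
\[
\dist(x,Z(F))\le L\n{F(x)}\qquad\text{for all }x\in D^n_{R-\tau}.
\]
\end{thm}

\begin{proof}
Let $\theta:=1/(4k)$. The left side is at most $2R=L\theta\min\{1,\tau\}$, so we may assume $\n{F(x)}<\theta\min\{1,\tau\}$. Let $z$ minimize $y\mapsto\n{F(y)}+\theta\n{y-x}$ on $D_R^n$. Comparison with $y=x$ gives
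\begin{equation}\label{eq:min}
\n{F(z)}+\theta\n{z-x}\le\n{F(x)}.
\end{equation}
Thus $\n{F(z)}<\theta$ and $\n{z-x}<\tau$. In particular, $z$ is an interior point of $D_R^n$.

Suppose that $F(z)\ne0$, and let $u:=F(z)/\n{F(z)}$. The function $y\mapsto\n{F(y)}$ is then differentiable at $z$, with gradient $\Jac F(z)^\top u$. By minimality and the triangle inequality,
\[
\n{F(y)}\ge\n{F(z)}-\theta\n{y-z}\qquad\text{for all }y\in D_R^n,
\]
so this gradient has norm at most $\theta$. Hence $g_F(z,u)\le\sqrt2\,\theta$, which contradicts $\delta(F)\ge2\theta$.

Therefore $F(z)=0$, and \eqref{eq:min} gives $\dist(x,Z(F))\le4k\n{F(x)}\le L\n{F(x)}$.
\end{proof}

\section{Decision Rule and Sample Complexity}

\subsection{The Decision Rule}
The following statement involves no data. It is proved in Part~II.

\begin{thm}\label{thm:list}
Let $h>0$. From $n,l,d,k,R$ and $h^2$ one can effectively compute a finite list $\mathcal L$ of systems such that:
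\begin{enumerate}[label=\textup{(\roman*)}]
\item every $Q\in\mathcal L$ satisfies $\n Q_{C^2}\le2$ and $\delta(Q)\ge1/(2k)$, and vanishes at some interior point of $D_R^n$;
\item for every $P\in\mathcal P_n^*(c,d,k)$ there is $Q\in\mathcal L$ with $\n{P-Q}_{C^2}\le h$.
\end{enumerate}
\end{thm}

\begin{alg}\label{alg:test}
Let $h:=\sqrt{\varepsilon/C}$, and let $\mathcal L$ be the list of Theorem~\ref{thm:list}.
\begin{enumerate}[label=\textup{(\arabic*)}]
\item Let $e:=\min_{Q\in\mathcal L}\n Q_m$, with $e:=\infty$ if $\mathcal L$ is empty.
\item If $e\le6h$, assert \textup{(A)} and return the first minimizer in the list.
\item If $e>5h$, assert \textup{(B)}.
\end{enumerate}
\end{alg}

The answer is thus ``(A) and (B)'' when $5h<e\le6h$. All comparisons can be made between squares, so the algorithm is effective and its output is a Borel function of the sample.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
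By \eqref{eq:samples} and Lemma~\ref{lem:uniform} below, with probability at least $1-\alpha$ we have
\begin{equation}\label{eq:event}
\big|\n Q_m-\n Q_\mu\big|\le3h\qquad\text{for all systems $Q$ with }\n Q_{C^2}\le2.
\end{equation}
We work on this event.

\smallskip\noindent
\textbf{I)} Suppose that Algorithm~\ref{alg:test} asserts (A) and returns $Q$. Property (i) and Proposition~\ref{prop:delta} give $K(Q)\le4k$. Rescaling $Q$ shows that $Z(Q)\in\mathcal H_n(l,d,4k)$. By \eqref{eq:event} we have $\n Q_\mu\le9h$, so Theorem~\ref{thm:loj} gives
\[
\E[\dist(X,Z(Q))^2]\le L^2\n Q_\mu^2\le(9Lh)^2=C\varepsilon.
\]

\noindent
\textbf{II)} Suppose that (B) is false, so that $\E[\dist(X,Z(P))^2]\le h^2$ for some $P\in\mathcal P_n^*(c,d,k)$. Since $P$ is $1$-Lipschitz on the disk, $\n{P(x)}\le\dist(x,Z(P))$ there, and so $\n P_\mu\le h$. Property (ii) gives $Q\in\mathcal L$ with $\n Q_\mu\le2h$. Then $e\le\n Q_m\le5h$ by \eqref{eq:event}, and the algorithm does not assert (B).
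\end{proof}

\subsection{The Deviation Bound}

\begin{lem}\label{lem:tail}
Let $\hat p$ be the average of $m$ independent copies of a random variable $Y\in[0,1]$ with mean $p$. Then $\mathbb P\big(|\sqrt{\hat p}-\sqrt p|>t\big)\le2\exp(-mt^2)$ for every $t>0$.
\end{lem}

\begin{proof}
We may assume $p>0$. Given $q>0$, define $\lambda$ by $\mathrm e^\lambda=\sqrt{q/p}$. By convexity, $\E\,\mathrm e^{\lambda Y}\le1+p(\mathrm e^\lambda-1)\le\exp(p(\mathrm e^\lambda-1))$. Markov's inequality for $\mathrm e^{m\lambda\hat p}$ and the bound $-\lambda\le\mathrm e^{-\lambda}-1$ give
\[
\mathbb P(\lambda\hat p\ge\lambda q)\le\exp\big(mp(\mathrm e^\lambda-1)+mq(\mathrm e^{-\lambda}-1)\big)=\exp\big(-m(\sqrt q-\sqrt p)^2\big).
\]
For the upper tail take $\sqrt q=\sqrt p+t$. The lower tail is empty unless $\sqrt p>t$, and then we take $\sqrt q=\sqrt p-t$.
\end{proof}

\begin{lem}\label{lem:uniform}
If $m\ge4h^{-2}\big[\log(2/\alpha)+cN\log(1+4/h)\big]$, then \eqref{eq:event} holds with probability at least $1-\alpha$.
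\end{lem}

\begin{proof}
In the ball $\{\n Q_{C^2}\le2\}$, choose a maximal set $\mathcal N$ with pairwise distances greater than $h$. The balls of radius $h/2$ about its points are disjoint and lie in a ball of radius $2+h/2$. Comparing volumes gives $|\mathcal N|\le(1+4/h)^{cN}$.

For $P\in\mathcal N$, apply Lemma~\ref{lem:tail} with $Y=\n{P(X)}^2/4$ and $t=h/2$. It shows that $|\n P_m-\n P_\mu|\le h$ except with probability at most $2\exp(-mh^2/4)$. By the union bound, this inequality holds on all of $\mathcal N$ with probability at least $1-\alpha$. Every $Q$ in the ball is within $h$ of some $P\in\mathcal N$, and passing from $P$ to $Q$ changes each seminorm by at most $h$.
\end{proof}

\parthead{II}{Construction and Complexity}

\section{Representation of Polynomial Systems by Their Values}

Let $\beta=(\beta_0,\dots,\beta_n)$ range over the $N$ tuples of nonnegative integers with sum $d$. Put $t_i(x):=dx_i/R$ for $1\le i\le n$, and $t_0:=d-t_1-\dots-t_n$. Define nodes and polynomials by
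\[
\xi_\beta:=\frac Rd(\beta_1,\dots,\beta_n)\in D_R^n,\qquad
b_\beta:=\prod_{i=0}^n\binom{t_i}{\beta_i}=\prod_{i=0}^n\ \prod_{j=0}^{\beta_i-1}\frac{t_i-j}{j+1}.
\]
Let $\Lambda:=d\max\{2,1/R\}$ and $M:=4d^4(\Lambda n)^d$.

\begin{lem}\label{lem:values}
Every system $P$ equals $\sum_\beta P(\xi_\beta)b_\beta$. Moreover, for any vectors $a_\beta\in\R^c$,
\[
\Big\|\sum_\beta a_\beta b_\beta\Big\|_{C^3}\le M\max_\beta\n{a_\beta}.
\]
\end{lem}

\begin{proof}
We have $b_\beta(\xi_{\beta'})=\prod_i\binom{\beta_i'}{\beta_i}$. This equals $1$ if $\beta'=\beta$. Otherwise some $\beta_i'<\beta_i$, and it equals $0$. So the $N$ polynomials $b_\beta$ form a basis of $\R[x_1,\dots,x_n]_{\le d}$ dual to evaluation at the nodes, which proves the first claim.

Each $b_\beta$ is a product of $d$ affine factors. On $D_R^n$, the value and the gradient of a factor are bounded by $\Lambda$ if $i\ge1$, and by $\Lambda n$ if $i=0$. The product rule gives $\n{D^rb_\beta(x)}\le d^r\Lambda^dn^{\beta_0}$, hence $\n{b_\beta}_{C^3}\le2d^3\Lambda^dn^{\beta_0}$. At most $n^{d-j}$ tuples have $\beta_0=j$. Therefore $\sum_\beta\n{b_\beta}_{C^3}\le2d^3(d+1)(\Lambda n)^d\le M$.
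\end{proof}

\section{List Construction and Arithmetic Complexity}

\subsection{Explicit Construction of the List}
Let $\gamma$ be the largest reciprocal of a positive integer with $\gamma\le1/(8k)$ and $\gamma^2\le h^2$. Put
\[
\eta:=\frac{\gamma}{3M},\qquad s:=\frac{\eta}{\lceil\sqrt n\,\rceil}.
\]
A \emph{grid vector} is a vector of $\R^n$ or $\R^c$ with coordinates in $s\mathbb Z$. To \emph{round} a vector is to round each coordinate toward zero to a multiple of $s$. Rounding moves a vector by at most $\eta$ and does not increase its norm.

A \emph{candidate} is a system
\[
Q=G-G(y),\qquad G=\sum_\beta a_\beta b_\beta,
\]
where $a_\beta\in\R^c$ and $y\in\R^n$ are grid vectors with $\n{a_\beta}\le1$ and $\n y<R$. Its norm $\n Q_{C^2}$ is the maximum, over $\n x\le R$ and $\n{v_i}\le1$, of
\[
f_Q(x,v_1,v_2,v_3):=\big(\n{Q(x)}^2+\n{\Jac Q(x)v_1}^2+\n{D^2Q(x)[v_2,v_3]}^2\big)^{1/2}.
\]
We let $\mathcal L$ consist of the candidates that satisfy
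\begin{equation}\label{eq:check}
f_Q(x,v_1,v_2,v_3)\le\frac32\qquad\text{and}\qquad g_Q(x,u)\ge\frac3{4k}
\end{equation}
at all grid vectors with $\n x\le R$, $\n{v_i}\le1$ and $1-\eta\le\n u\le1$. There are finitely many candidates, and after squaring, \eqref{eq:check} is a finite set of polynomial inequalities. Hence $\mathcal L$ is effectively computable.

\begin{proof}[Proof of Theorem~\ref{thm:list}]
\textbf{I)} Let $Q$ be a candidate. Its derivatives of orders $1,2,3$ are those of $G$, so by Lemma~\ref{lem:values} they have norm at most $M$ on $D_R^n$. Move each of $x,v_1,v_2,v_3,u$ by at most $\eta$, keeping $x$ in $D_R^n$ and the other vectors in the closed unit balls. Changing one argument at a time shows that:
\begin{itemize}
\item $Q(x)$ moves by at most $M\eta$;
\item $\Jac Q(x)v_1$ and $\Jac Q(x)^\top u$ move by at most $2M\eta$;
\item $D^2Q(x)[v_2,v_3]$ moves by at most $3M\eta$.
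\end{itemize}
Hence $f_Q$ changes by at most $6M\eta=2\gamma$, and $g_Q$ by at most $3M\eta=\gamma$.

\smallskip\noindent
\textbf{II)} Let $Q\in\mathcal L$. It vanishes at the interior point $y$. Round the arguments at which $f_Q$ attains $\n Q_{C^2}$ and at which $g_Q$ attains $\delta(Q)$. The rounded arguments are among those checked in \eqref{eq:check}, so step I gives
\[
\n Q_{C^2}\le\frac32+2\gamma\le2,\qquad \delta(Q)\ge\frac3{4k}-\gamma\ge\frac1{2k}.
\]
This proves (i).

\smallskip\noindent
\textbf{III)} Let $P\in\mathcal P_n^*(c,d,k)$. Round each value $P(\xi_\beta)$ to obtain $a_\beta$, and round an interior zero of $P$ to obtain $y$. Then $\n{a_\beta}\le1$ and $\n y<R$, so these vectors define a candidate $Q=G-G(y)$. Lemma~\ref{lem:values} gives $\n{P-G}_{C^2}\le M\eta$. Since $P$ is $1$-Lipschitz on the disk, $\n{P(y)}\le\eta$, and so $\n{G(y)}\le2M\eta$. Thus
\[
\n{P-Q}_{C^2}\le3M\eta=\gamma\le h.
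\]

It remains to verify \eqref{eq:check}. We have $f_Q\le\n Q_{C^2}\le1+\gamma\le3/2$. Proposition~\ref{prop:delta} gives $\delta(Q)\ge\delta(P)-\gamma\ge1/k-\gamma$. Each $u$ in \eqref{eq:check} is within $\eta$ of a unit vector, so step I yields $g_Q(x,u)\ge1/k-2\gamma\ge3/(4k)$. Hence $Q\in\mathcal L$, which proves (ii).
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Arithmetic Complexity Bounds}\label{sec:cost}

\begin{prop}\label{prop:cost}
Algorithm~\ref{alg:test}, including the construction of $\mathcal L$, takes
\[
\mathcal O\big(dnN\,S^{cN+n}(S^{4n}+m)\big)
\]
operations, where $S:=1+2\max\{1,R\}/s=\mathcal O_{d,R,\tau}\big(n^{d+1/2}(k+\sqrt{k/\varepsilon})\big)$.
\end{prop}

\begin{proof}
Each coordinate of the grid vectors involved takes at most $S$ values. So there are at most $S^{cN+n}$ candidates, and each is evaluated at no more than $2S^{4n}$ grid arguments and at $m$ samples. By the product rule, one evaluation costs $\mathcal O(dn)$ operations for each $b_\beta$. The estimate for $S$ follows from $1/\gamma\le1+8k+\sqrt{C/\varepsilon}$ and the definitions of $M$ and $s$.
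\end{proof}

To compare with \cite[Theorem~9.1.2]{Tam}, fix $l,d,k,\alpha$ and $\varepsilon\le1$, take the least $m$ allowed by \eqref{eq:samples}, and let $n\to\infty$. Since $cN\ge(n-l)(n+1)$, our cost is eventually at most $(2S)^{cN}$, and $S=\mathcal O(n^{d+1/2}k/\sqrt\varepsilon)$.

The bound in \cite{Tam} also contains a product of $cN$ factors. In the notation of that paper, each is at least of order $(M_{\mathcal N}/m_{\mathcal N})k^2/\varepsilon$ before localization, and the ratio $M_{\mathcal N}/m_{\mathcal N}$ is estimated there by $\mathcal O(n^{3d/2})$. Localization multiplies some factors by a radius $\rho^*$. This radius is at least of order $\sqrt\varepsilon$, because the eigenvalues that define it do not exceed $4M_{\mathcal N}^2$. The resulting estimate for each factor is therefore never of smaller order than $n^{3d/2}k^2/\sqrt\varepsilon$. As $d+\frac12\le\frac{3d}2$, Proposition~\ref{prop:cost} meets this estimate for every dataset, up to a constant in the base.

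\begin{thebibliography}{LRST25}

\bibitem[CET21]{CET}
F.~Cucker, A.~A. Erg\"ur, and J.~Tonelli-Cueto.
\newblock Functional norms, condition numbers and numerical algorithms in algebraic geometry.
\newblock arXiv:2102.11727, 2021.

\bibitem[Eke74]{Eke}
I.~Ekeland.
\newblock On the variational principle.
\newblock \emph{J. Math. Anal. Appl.}, 47:324--353, 1974.

\bibitem[FMN16]{FMN}
C.~Fefferman, S.~Mitter, and H.~Narayanan.
\newblock Testing the manifold hypothesis.
\newblock \emph{J. Amer. Math. Soc.}, 29:983--1049, 2016.

\bibitem[Iof15]{Iof}
A.~D. Ioffe.
\newblock Metric regularity. Theory and applications -- a survey.
\newblock arXiv:1505.07920, 2015.

\bibitem[LRST25]{LRST}
A.~Lerario, P.~Roos Hoefgeest, M.~Scolamiero, and A.~Tamai.
\newblock Testing the variety hypothesis.
\newblock arXiv:2507.16705, 2025.

\bibitem[LS20]{LS}
A.~Lerario and M.~Stecconi.
\newblock What is the degree of a smooth hypersurface?
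\newblock arXiv:2010.14553, 2020.

\bibitem[Nic72]{Nic}
R.~A. Nicolaides.
\newblock On a class of finite elements generated by Lagrange interpolation.
\newblock \emph{SIAM J. Numer. Anal.}, 9:435--445, 1972.

\bibitem[Oka59]{Oka}
M.~Okamoto.
\newblock Some inequalities relating to the partial sum of binomial probabilities.
\newblock \emph{Ann. Inst. Statist. Math.}, 10:29--35, 1959.

\bibitem[Tam26]{Tam}
A.~Tamai.
\newblock Testing algebraic complete intersections.
\newblock arXiv:2610.12288, 2026.

\end{thebibliography}

\end{document}
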